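# Reducing Convolution-Based Nonstationary Covariance Structures to Stationarity by Deformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonstationary covariance functions are commonly built either by letting an anisotropy matrix vary in a process convolution or by deforming the input space of a stationary process. We ask when the two constructions give exactly the same correlation function. We consider smooth anisotropy matrices on simply connected domains, smooth deformations that preserve the dimension, and normal scale mixture kernels that are squared exponential or have finite smoothness, such as the Matérn kernels. Every finite-dimensional commutative associative real algebra produces a family of models in both classes. We prove that there are no others in three situations: in dimension at most two; when the domain is the whole space; and when the stationary correlation is analytic and smaller than one away from the origin. In the plane this leaves exactly six families. In dimension at least two, no nonconstant anisotropy matrix gives a deformed isotropic process. We also determine which convolution models are separable.

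*Keywords:* Commutative algebra; Covariance separability; Gaussian process; Stationary reducibility; Varying anisotropy

## 1 Introduction

Let $X(t)$, $t\in\mathcal T\subset\mathbb R^Q$, be a random process with correlation function $r(t,t')$. There are two standard ways to make $r$ nonstationary. The deformation approach (Sampson and Guttorp, 1992) evaluates a stationary process at transformed inputs $F(t)$. The convolution approach (Higdon et al., 1999; Paciorek and Schervish, 2006) uses an anisotropy matrix $A(t)$ that changes with the input.

Konzen et al. (2019) take the second route for function-valued processes and call the model NSGP. They present it as an alternative to deformation, and they read a local degree of nonseparability from $A(t)$. This raises a question about the model itself: for which $A(\cdot)$ could a change of coordinates have removed the nonstationarity?

The two approaches are known to resemble each other over short distances. Battagliola (2026) describes the local anisotropy induced by a deformation. Audone et al. (2026) show that variably scaled kernels agree with Paciorek–Schervish kernels to leading order. Such results do not decide exact equality.

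The closest earlier work on exact reduction is Perrin and Senoussi (2000), who give necessary and sufficient conditions for a given correlation function under differentiability assumptions. Porcu et al. (2010) prove non-reducibility results for a class of mean-operator transformations, and Porcu et al. (2020) treat spheres. To our knowledge, the reducible members of the convolution class have not been determined.

In this paper we show that they are governed by commutative associative products on $\mathbb R^Q$. Each product gives reducible models in which $A^{-1}(t)$ is a polynomial of degree at most two. Our main result is the converse. It holds for smooth $A$ and for squared exponential or finitely smooth kernels. For $Q\ge3$ it needs a further condition that rules out periodicity of the stationary process.

Section 2 defines the models and constructs the reducible ones. Section 3 states the classification and the results on isotropy and separability. Examples are given in Section 4 and a discussion in Section 5. All proofs are in the Supplementary Material below.

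## 2 Varying Anisotropy and Deformation

### 2.1 Nonstationary Covariance Functions

For pairs $z=(t,\Sigma)$ and $z'=(t',\Sigma')$, with $\Sigma,\Sigma'$ positive definite, put

$$
E(z,z')=\frac{\det\{(\Sigma+\Sigma')/2\}}{(\det\Sigma\,\det\Sigma')^{1/2}},\qquad
q(z,z')=(t-t')^\top\Big(\frac{\Sigma+\Sigma'}2\Big)^{-1}(t-t').
$$

Both are unchanged when an invertible affine map $(t,\Sigma)\mapsto(Bt+b,B\Sigma B^\top)$ is applied to $z$ and $z'$. The NSGP covariance function is $\sigma(t)\sigma(t')r(t,t')$, where $\sigma>0$ and

$$
r(t,t')=E(z,z')^{-1/2}\,g\big(\sqrt{q(z,z')}\big),\qquad z=(t,A^{-1}(t)),\quad z'=(t',A^{-1}(t')). \tag{1}
$$

Throughout, $g(d)=\int_{[0,\infty)} e^{-\theta d^2}\mu(d\theta)$ for a probability measure $\mu$, which makes (1) positive definite. Smooth means $C^\infty$. We use two conditions.

**(C1)** $\mathcal T$ is open, connected and simply connected, and $A$ is smooth and positive definite on $\mathcal T$.

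**(C2)** Either $g(d)=e^{-\theta d^2}$ with $\theta>0$, or the even function $g$ is not smooth at $0$.

Condition (C2) covers the Matérn and powered exponential families, and hence every kernel fitted by Konzen et al. (2019).

We call the model *reducible* if there are a smooth diffeomorphism $F$ from $\mathcal T$ onto an open subset of $\mathbb R^Q$ and a function $C$ such that

$$
r(t,t')=C\{F(t')-F(t)\},\qquad t,t'\in\mathcal T. \tag{2}
$$

No relation between $C$ and $g$ is assumed.

### 2.2 Anisotropy Matrices Generated by an Algebra

By an *algebra* we mean a bilinear, commutative, associative product on $\mathbb R^Q$, with or without a unit. Let $L_a$ be the matrix of $b\mapsto a\cdot b$. We say that $A$ is *generated by the algebra* if, for some $t_0\in\mathcal T$ and some positive definite $\Sigma_0$,

$$
A^{-1}(t)=(I+L_{t-t_0})\,\Sigma_0\,(I+L_{t-t_0})^\top,\qquad t\in\mathcal T. \tag{3}
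$$

**Theorem 1.** *Under (C1), every model satisfying (3) is reducible. One may take for $F$ a branch of the inverse of $\varphi(x)=t_0+\sum_{k\ge1}x^k/k!$, with powers computed in the algebra, and*

$$
C(v)=\Big(\frac{\det\Sigma_0}{\det M_v}\Big)^{1/2}g\Big(\sqrt{d_v^\top M_v^{-1}d_v}\Big), \tag{4}
$$

*where*

$$
d_v=\varphi(v/2)-\varphi(-v/2),\qquad M_v=\tfrac12\big(e^{L_v/2}\Sigma_0e^{L_v^\top/2}+e^{-L_v/2}\Sigma_0e^{-L_v^\top/2}\big).
$$

*If the algebra is nilpotent, (3) defines a model on all of $\mathbb R^Q$, and $F$ is a polynomial bijection.*

For the algebra $\mathbb R$, $F$ is the logarithmic change of time familiar from Lamperti (1962). The link between commutative algebras and commutative groups of affine maps is also known; see Caranti et al. (2006), and Nagano and Yagi (1974) for the groups in the plane. The substance of this paper is the converse.

## 3 Classification of Reducible Models

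### 3.1 Reduction to Stationarity

**Theorem 2.** *Assume (C1), (C2) and (2), together with at least one of the following:*

*(a) $Q\le2$;*

*(b) $\mathcal T=\mathbb R^Q$;*

*(c) $C$ is defined on $\mathbb R^Q$, and is real analytic and smaller than one on $\mathbb R^Q\setminus\{0\}$.*

*Then $A$ is generated by an algebra. In case (b) the algebra is nilpotent.*

In cases (a) and (b), reducibility is therefore equivalent to (3). Condition (c) allows any dimension and any domain satisfying (C1). It holds, for example, for all geometrically anisotropic Matérn, powered exponential and rational quadratic correlations.

The criterion is easy to check. Differentiating (3) at $t_0$ shows that the product must be $a\cdot b=-\Gamma(a,b)$, where $\Gamma$ denotes the Christoffel symbols of the metric $A$ at $t_0$. The proof shows that any $t_0$ can be used and that different choices give isomorphic algebras. So the value and first derivatives of $A$ at one point determine the only candidate for (3).

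### 3.2 Isotropy and Separability

In the original model of Sampson and Guttorp (1992), the stationary process is also isotropic.

**Theorem 3.** *Let $Q\ge2$ and assume (C1) and (C2). If (2) holds with $C(v)$ depending only on $|v|$, then $A$ is constant.*

The first step of our argument also settles separability.

**Theorem 4.** *Let $Q\ge2$, let $\mathcal T$ be a product of open intervals, and assume (C1) and (C2). The NSGP covariance is a product $\prod_jk_j(t_j,t_j')$ of covariance functions if and only if $\sigma(t)=\prod_j\sigma_j(t_j)$, $g$ is squared exponential, and $A(t)=\operatorname{diag}\{a_1(t_1),\dots,a_Q(t_Q)\}$.*

This corrects a remark in Section 2.2 of Konzen et al. (2019). A factorized $\sigma$ and a diagonal $A$ are not sufficient, because each decay parameter may depend only on its own coordinate.

## 4 Examples

### 4.1 The Six Families in the Plane

There are six two-dimensional algebras up to isomorphism. Two are nilpotent, three have a unit, and one is the sum of $\mathbb R$ and a line with zero product. Under (C1) and (C2), a planar model is thus reducible exactly when, after an affine change of $t$, it has the form $A^{-1}(t)=B(t)\Sigma_0B(t)^\top$ with $B$ as in Table 1.

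**Table 1.** The reducible models for $Q=2$. Unlisted products of basis vectors are zero in the first three rows, and arguments of logarithms are positive.

| Algebra | $B(t)$ | Deformation $F(t)$ |
|---|---|---|
| zero product | $I$ | $(t_1,t_2)$ |
| $e_1^2=e_2$ | $\begin{pmatrix}1&0\\ t_1&1\end{pmatrix}$ | $(t_1,\ t_2-t_1^2/2)$ |
| $e_1^2=e_1$ | $\operatorname{diag}(t_1,1)$ | $(\log t_1,\ t_2)$ |
| $\mathbb R\times\mathbb R$ | $\operatorname{diag}(t_1,t_2)$ | $(\log t_1,\ \log t_2)$ |
| dual numbers | $\begin{pmatrix}t_1&0\\ t_2&t_1\end{pmatrix}$ | $(\log t_1,\ t_2/t_1)$ |
| $\mathbb C$ | $\begin{pmatrix}t_1&-t_2\\ t_2&t_1\end{pmatrix}$ | $(\log\lVert t\rVert,\ \arg t)$ |

Only the first two families exist on the whole plane.

In Simulation Study 2 of Konzen et al. (2019), $g$ is exponential and

$$
(A^{-1})_{11}=\exp\{-6\cos(10s_1-5s_2)\}\cosh^2\{(s_1^2+s_2^2)/2\}.
$$

This is not a polynomial, so that model is not reducible on any disc, however small.

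### 4.2 A Time-Varying Degree of Nonseparability

Let $t=(s,\tau)$ denote location and time. For $a,b>0$ and $c\ne0$, take

$$
A(\tau)=\begin{pmatrix}a&-ac\tau\\-ac\tau&b+ac^2\tau^2\end{pmatrix}.
$$

The degree of nonseparability $\rho_{12}=A_{12}/(A_{11}A_{22})^{1/2}$ passes through every value in $(-1,1)$. Yet this model belongs to the second family. It is stationary in the uniformly accelerated frame $F=(s-c\tau^2/2,\tau)$, and (4) gives

$$
C(h,u)=\kappa_u^{-1/2}\,g\Big(\sqrt{ah^2/\kappa_u+bu^2}\Big),\qquad \kappa_u=1+\frac{ac^2u^2}{4b}.
$$

This correlation lies in Schlather's (2010) extension of the class of Gneiting (2002).

### 4.3 The Condition on the Kernel

Condition (C2) cannot simply be dropped from Theorem 2. Take $\mathcal T=(-1,1)$, $A^{-1}(t)=2(1-t^2)$ and $g(d)=(1+d^2)^{-1/2}$. Then

$$
r(t,t')=\frac{\{(1-t^2)(1-t'^2)\}^{1/4}}{(1-tt')^{1/2}}=\{\cosh(\operatorname{artanh}t'-\operatorname{artanh}t)\}^{-1/2}.
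$$

The model is reducible, but $A^{-1}$ is not the square of an affine function.

## 5 Discussion

Convolution and deformation models look alike over short distances, but under our conditions they almost never coincide. Deformations form an infinite-dimensional class, whereas the models in (3) depend on finitely many parameters. For these models the deformation is explicit, so spectral methods for stationary processes apply exactly.

Two cases remain open. For $Q\ge3$, the proof covers every reducible model except those whose stationary correlation, continued analytically from a punctured neighborhood of the origin, has a nonzero period. The algebra $\mathbb C$ shows that periods can occur. We expect (3) to hold in that case too, but have proved it only for $Q\le2$. We have also not classified reducible models for infinitely smooth kernels other than the squared exponential.

## SUPPLEMENTARY MATERIAL: Proofs

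An *exponential polynomial* is a finite sum of terms $p(x)e^{\lambda^\top x}$, with $p$ a polynomial and exponent $\lambda\in\mathbb C^Q$. We use the following standard facts.

* A continuous function whose translates span a finite-dimensional space is an exponential polynomial. This is Levi-Civita's theorem; see Székelyhidi (1991).
* A semialgebraic set has the dimension of its real Zariski closure. The singular points of a real algebraic set form a proper algebraic subset. A semialgebraic map on a semialgebraic manifold is smooth on a dense open subset (Bochnak et al., 1998).
* The real exponential field is o-minimal (Wilkie, 1996). Its *definable* functions include the semialgebraic functions and the real exponential. They are closed under composition, differentiation and limits in one variable. A bounded definable function on $\mathbb R$ has a limit at $+\infty$ (van den Dries, 1998).

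### S.1 Proof of Theorem 1

Take $t_0=0$, and let $\Omega$ be the component of $\{t:\det(I+L_t)\ne0\}$ containing $0$. With the operation $t\circ t'=t+t'+t\cdot t'$, it is a connected commutative Lie group. The map $\varphi$ is a homomorphism from $(\mathbb R^Q,+)$ to $\Omega$, with invertible Jacobian $e^{L_x}=I+L_{\varphi(x)}$. It is therefore a covering map. Since $\mathcal T\subset\Omega$ is simply connected, $\varphi$ has a smooth inverse branch $F$ on $\mathcal T$.

The affine map $t\mapsto\varphi(a)\circ t$ sends $(\varphi(x),e^{L_x}\Sigma_0e^{L_x^\top})$ to the same pair with $x+a$ in place of $x$. Apply it to the pairs at $x$ and $x'$, with $a=-(x+x')/2$. Affine invariance of $E$ and $q$ gives (4) with $v=x'-x$.

In the nilpotent case $\det(I+L_t)=1$, and the inverse of $\varphi$ is the finite sum $\sum_{k\ge1}(-1)^{k-1}t^k/k$. ∎

### S.2 Separating the Two Factors of the Correlation

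We first show that a flow preserving $r$ preserves $E$ and $q$ separately, to infinite order at the diagonal. A smooth function of $(t,t')$ is called *flat* if it and all its derivatives vanish when $t=t'$.

**Lemma 1.** *Let $O\subset\mathbb R^n$ be open and semialgebraic. Let $a,b$ be rational functions whose denominators do not vanish on $O\times O$, with $b>0$, $a$ symmetric and $a(y,y)=0$. Let $\gamma:U\to O$ be smooth on an open set $U\subset\mathbb R^Q$. If $\log b=a$ on $\gamma(U)\times\gamma(U)$, then $a(\gamma(t),\gamma(t'))$ is flat.*

*Proof.* By continuity, it suffices to find, inside any nonempty open subset of $U$, a ball $V$ such that $a=0$ on $\gamma(V)^2$.

By the descending chain condition, choose $V$ so that the Zariski closure $Y$ of $\gamma(V)$ is minimal. Every smaller ball then gives the same closure. Some $y_0\in\gamma(V)$ is a nonsingular point of $Y$. After shrinking $V$, we may assume that $y_0\in\gamma(V)\subset Y_0$, where $Y_0\subset Y\cap O$ is a connected semialgebraic manifold.

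The first derivatives of $H=\log b-a$ are rational. For fixed $t'\in V$, the rational function $y\mapsto\nabla_{t'}H(y,\gamma(t'))$ vanishes on $\gamma(V)$, hence on $Y_0$. Thus

$$
H(y,y')-H(y,y_0)=0,\qquad y\in Y_0,\ y'\in\gamma(V).
$$

Differentiate in $y$ along $Y_0$. The resulting identity is rational in $y'$, so it holds for all $y'\in Y_0$. Integrating in $y$ gives $\Delta H=0$ on $Y_0^2$, where

$$
\Delta H(y,y')=H(y,y')-H(y,y_0)-H(y_0,y')+H(y_0,y_0).
$$

Hence both $\Delta a$ and $\exp(\Delta a)=\exp(\Delta\log b)$ are semialgebraic on the connected set $Y_0^2$. No arc of the graph of $\exp$ is semialgebraic, so $\Delta a$ is constant, and therefore zero. Setting $y'=y$ gives $a(y,y_0)=0$. Thus $a=\Delta a=0$ on $Y_0^2$. ∎

**Lemma 2.** *Assume (C1) and (C2), and regard $E,q$ as functions of $(t,t')$. If a smooth local flow $\Phi_s$ preserves $r$, then $E(\Phi_st,\Phi_st')-E(t,t')$ and $q(\Phi_st,\Phi_st')-q(t,t')$ are flat.*

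*Proof.* Suppose first that $g(d)=e^{-\theta d^2}$, and use tildes for values at $(\Phi_st,\Phi_st')$. Then $\log\{(\tilde E/E)^2\}=4\theta(q-\tilde q)$. Apply Lemma 1 with

$$
\gamma(t)=\big(t,A^{-1}(t),\Phi_st,A^{-1}(\Phi_st)\big).
$$

It shows that $q-\tilde q$ is flat, and hence so is $\tilde E-E$.

Now suppose that $g$ is not smooth at $0$, and put $\psi(y)=g(\sqrt y)$. Let $\alpha$ and $\beta$ be the derivatives of $\frac12\log E$ and $q$ along the flow acting on both arguments. They are smooth, and

$$
\alpha=(\psi'/\psi)(q)\,\beta\qquad\text{for }t\ne t'.
$$

If $\beta$ is not flat, it vanishes to finite order at $s=0$ along some line $t'=t+sv$. On that line $q=\delta^2$ for a smooth local coordinate $\delta$, and $(\log g)'(\delta)=2\delta\alpha/\beta$ for small $\delta\neq0$. By Taylor's formula, the right side is a smooth function plus a polynomial in $1/\delta$ without constant term. That polynomial must vanish, because $\log g$ is bounded near $0$. So $g$ is smooth at $0$, a contradiction.

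Thus $\beta$ is flat. Convexity of $\psi$ gives $y|\psi'(y)|\le1$, so $\alpha$ is flat as well. Integration along the flow completes the proof. ∎

### S.3 Extension to the Whole Space

For a map $\varphi$ with invertible Jacobian $J$, write

$$
\Sigma=JJ^\top,\quad \omega=|\det J|,\quad z(x)=(\varphi(x),\Sigma(x)),\quad K_a=J^{-1}\partial_aJ,\quad S_a=\tfrac12(K_a+K_a^\top).
$$

Equality of mixed derivatives gives

$$
K_ab=K_ba,\qquad \partial_aK_b-\partial_bK_a=K_bK_a-K_aK_b. \tag{5}
$$

Put $m=m_x(v)=J(x)^{-1}\{\varphi(x+v)-\varphi(x)\}$ and $T=T_x(v)=J(x)^{-1}J(x+v)$. Let $e^{\ell_1},\dots,e^{\ell_Q}$ be the singular values of $T$. At the pair $(z(x),z(x+v))$,

$$
E=\frac{\det\{(I+TT^\top)/2\}}{|\det T|}=\prod_i\cosh\ell_i,\qquad q=2m^\top(I+TT^\top)^{-1}m. \tag{6}
$$

We call $\varphi$ a *solution* if it is analytic on $\mathbb R^Q$, has invertible Jacobian, and the two quantities in (6) do not depend on $x$. We then denote them by $E_0(v)$ and $q_0(v)$. Orthogonal changes of $x$ and affine changes of $t=\varphi(x)$ preserve solutions.

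Expanding (6) gives $E=1+\frac12\operatorname{tr}S_v^2+O(|v|^3)$. Hence, for a solution,

$$
\operatorname{tr}(S_aS_b)\text{ is constant in }x\text{ for all }a,b. \tag{7}
$$

The linear map $K\mapsto S$ is injective, because a 3-tensor that is symmetric in one pair of indices and skew in another is zero. So (7) implies that **$K$ is bounded**. For $Q=1$ it implies that $K$ is constant.

**Lemma 3.** *Under (C1), (C2) and (2), and after a linear change of $F$, the map $F^{-1}$ extends to a solution $\varphi$, and $A^{-1}(\varphi(x))=\Sigma(x)$ on $U=F(\mathcal T)$.*

*Proof.* Let $\varphi=F^{-1}$ and apply Lemma 2 to translations of $x$. The Taylor series in $v$ of $E$ and $q$ at $(\varphi(x),\varphi(x+v))$ do not depend on $x\in U$. The quadratic term of $q$ shows that $J^\top AJ$ is constant. A linear change of $x$ makes it $I$. Then $A^{-1}=JJ^\top$, and (6) and (7) hold on $U$.

Let $B_k=J^{-1}D^k\varphi$. Then $B_2=K$ and

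$$
\partial_aB_k=B_{k+1}(a,\cdot)-K_aB_k.
$$

The tensor $B_3$ enters $m$ through $B_3(v,v,v)/6$ and enters $T$ through $B_3(v,v,\cdot)/2$. So the quartic term of $q$ is $(\frac13-\frac12)\,v^\top B_3(v,v,v)$ plus a polynomial in $K$ and $v$. This term is constant in $x$. Differentiating it expresses $v^\top B_4(a,v,v,v)$ as a function that is polynomial in $K$ and affine in $B_3$.

These quantities determine $B_4$ linearly. Indeed, suppose that they all vanish, and put $P(v)=B_4(v,v,v,v)$. Then $DP(v)^\top v=0$ and $v^\top P(v)=0$. Differentiating the second identity gives $P=0$.

Therefore $Y=(\varphi,J,K,B_3)$ satisfies a system $\partial_aY=\mathcal V_a(Y)$, where $\mathcal V_a$ is a polynomial vector field depending linearly on $a$. Given $K$, the equations for $(\varphi,J,B_3)$ are affine.

Fix $x_0\in U$, and define $Y(x_0+v)$ by following $\mathcal V_v$ for unit time from $Y(x_0)$. This is analytic on the open star-shaped set where it exists, and it agrees with the original $Y$ near $x_0$. In particular, $\varphi$ is analytic on $U$.

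By the identity theorem, the differential relations between the components of $Y$, and also (7), persist on the star-shaped set. The matrix $J$ stays invertible because $\partial_aJ=JK_a$. By (7), $K$ is bounded, and Gronwall's inequality then excludes blow-up of the other components. So the star-shaped set is $\mathbb R^Q$. By the identity theorem again, the extension agrees with $F^{-1}$ on $U$ and makes (6) independent of $x$. ∎

### S.4 Solutions Without Periods

**Lemma 4.** *For a solution, $E_0$ and $N_0=E_0q_0$ are exponential polynomials. If their exponents are real, then $\varphi$ is definable. The exponents are real whenever $q_0(v)>0$ for all $v\ne0$.*

*Proof.* Both $E(z,z')$ and $N=Eq$ are polynomials in $(z,z')$ divided by $(\det\Sigma\det\Sigma')^{1/2}$. Hence the pairs of functions

$$
h_x=\big(E_0(\cdot-x),\,N_0(\cdot-x)\big),\qquad x\in\mathbb R^Q,
$$

span a finite-dimensional space $\mathcal H$. This proves the first assertion.

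Translations act on $\mathcal H$ by a representation $\Pi$ with $\Pi(a)h_x=h_{x+a}$. The joint eigenvalues of its generators are the exponents of $E_0$ and $N_0$. The formulas

$$
\langle h_x,h_{x'}\rangle_1=E_0(x'-x),\qquad \langle h_x,h_{x'}\rangle_2=N_0(x'-x)
$$

define $\Pi$-invariant symmetric bilinear forms. They are well defined because pairing with $h_{x'}$ evaluates one component at $x'$.

Let $Z$ consist of the pairs $(t,\Sigma)$, with $\Sigma$ positive definite, in the real Zariski closure of $z(\mathbb R^Q)$. For $\zeta\in Z$, put $\eta(\zeta)=\big(E(\zeta,z(\cdot)),N(\zeta,z(\cdot))\big)$. Then

$$
\eta(\zeta)\in\mathcal H,\qquad \langle\eta(\zeta),\eta(\zeta')\rangle_1=E(\zeta,\zeta'),\qquad \langle\eta(\zeta),\eta(\zeta')\rangle_2=N(\zeta,\zeta'). \tag{8}
$$

Indeed, after clearing the square roots, these are polynomial conditions that hold on $z(\mathbb R^Q)$.

If $\eta(\zeta)=\eta(\zeta')$, then (8) gives $E(\zeta,\zeta')=1$ and $N(\zeta,\zeta')=0$, so $\zeta=\zeta'$. Thus $\eta$ has a semialgebraic inverse on its image, and $z(x)=\eta^{-1}(\Pi(x)h_0)$. This proves the second assertion.

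For the third, let $G$ be the real Zariski closure of $\Pi(\mathbb R^Q)$ in $GL(\mathcal H)$. It is a commutative algebraic group preserving both forms. We show that its Lie algebra $\mathfrak g$ equals $d\Pi(\mathbb R^Q)$.

The set $\{\gamma\in G:\gamma h_0\in\eta(Z)\}$ is semialgebraic and Zariski dense, so it has interior points in $G$. For a suitable interior point $\gamma_0$, the map

$$
y\mapsto(\hat t(y),\hat\Sigma(y))=\eta^{-1}(\gamma_0e^{y}h_0)
$$

is smooth near $0\in\mathfrak g$. By (8), the value of $q$ between the points indexed by $y$ and $y'$ depends only on $y'-y$. It equals $q_0(v)$ when $y'-y=d\Pi(v)$.

Consequently the quadratic form $\Theta=D\hat t^\top\hat\Sigma^{-1}D\hat t$ is constant, and it takes the value $|v|^2$ at $d\Pi(v)$. Its rank is at most $Q$, so

$$
\mathfrak g=d\Pi(\mathbb R^Q)\oplus\ker\Theta.
$$

The map $\hat t$ is locally constant along $\ker\Theta$. So is $\hat\Sigma$, because $\hat\Sigma=\hat J\hat J^\top$ with $\hat J=D\hat t\circ d\Pi$. Hence $yh_0=0$ for every $y\in\ker\Theta$. By commutativity, $y$ annihilates every $h_x$, so $y=0$.

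Thus $\Pi$ maps onto the identity component of $G$. If $q_0>0$ away from $0$, then $\Pi$ is injective, and this component is isomorphic to $\mathbb R^Q$. The Lie algebra of a real algebraic group contains the elliptic part of the real Jordan decomposition of each of its elements. That part generates a relatively compact subgroup, and so it is zero here. All eigenvalues of elements of $\mathfrak g$ are therefore real. ∎

The next lemma lowers the dimension.

**Lemma 5.** *Let $\varphi$ be a solution with $Q\ge2$ and $K_u\equiv0$ for a unit vector $u$. After an orthogonal change of $x$ making $u$ the last basis vector, and a linear change of $t$,*

$$
\varphi(x)=\big(\bar\varphi(\bar x),\ x_Q+f(\bar x)\big),\qquad x=(\bar x,x_Q),
$$

*where $\bar\varphi$ is a solution in dimension $Q-1$. If its tensor $\bar K$ is constant, then the entries of $K$ are exponential polynomials.*

*Proof.* By (5), $\partial_a(Ju)=JK_ua=0$. So $Ju$ is constant, which gives the stated form. Use bars for the quantities belonging to $\bar\varphi$.

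Let $d>0$ be the Schur complement of the leading $(Q-1)\times(Q-1)$ block of $\Sigma(x)+\Sigma(x+v)$. Block inversion gives

$$
E_0(v)=\bar E\,d/2,\qquad q_0(v)=\bar q+2(v_Q+c)^2/d,
$$

where, with $w=(I+\bar T\bar T^\top)^{-1}\bar m$,

$$
c=f(\bar x+\bar v)-f(\bar x)-\nabla f(\bar x)^\top w-\nabla f(\bar x+\bar v)^\top\bar T^\top w.
$$

None of $\bar E,\bar q,c,d$ involves $v_Q$. Comparing coefficients in $v_Q$ shows that $d$, $c$ and $\bar q$, and then $\bar E$, are independent of $\bar x$. So $\bar\varphi$ is a solution.

Suppose that $\bar K$ is constant. Then $\bar\varphi$ is an exponential polynomial, and $\det J=\det\bar J$ is a multiple of a single exponential. Moreover, $w$ and $\bar T^\top w$ depend only on $\bar v$, and both equal $\bar v/2+O(|\bar v|^2)$.

The cubic Taylor term of $c$ is therefore $(\frac16-\frac14)\partial_{\bar v}^3f$, plus a combination of first and second derivatives of $f$ whose coefficients do not depend on $\bar x$. This term is constant in $\bar x$. So the span of $1$, $f$ and the first and second derivatives of $f$ is closed under differentiation, and $f$ is an exponential polynomial. The same then holds for $J$, $J^{-1}$ and $K$. ∎

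**Lemma 6.** *Every definable solution has constant $K$.*

*Proof.* We use induction on $Q$. The case $Q=1$ follows from (7).

It suffices to show that the entries of $K$ are exponential polynomials. Being bounded, they are then almost periodic on every line. Being definable, they have limits at infinity on every line, and so they are constant.

*Step 1: an algebra at infinity.* Since $K$ is bounded and definable, the iterated limit

$$
L=\lim_{x_Q\to\infty}\cdots\lim_{x_1\to\infty}K(x)
$$

exists. It is unchanged if $K(x)$ is replaced by $K(x+a)$. We have

$$
\frac d{ds}T_x(sv)=T_x(sv)K_v(x+sv),\qquad m_x(v)=\int_0^1T_x(sv)v\,ds.
$$

Apply dominated convergence to the iterated-integral series for $T_x(v)$. Under the same iterated limit,

$$
T_x(v)\to e^{L_v},\qquad m_x(v)\to\int_0^1e^{sL_v}v\,ds. \tag{9}
$$

Thus $E_0$ and $q_0$ can be computed by inserting (9) in (6).

The identity $T_x(v+v')=T_x(v)T_{x+v}(v')$ passes to the limit, so the matrices $L_v$ commute. Since also $L_ab=L_ba$, the product $a\cdot b=L_ab$ is commutative and associative.

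Such an algebra is the direct sum of an algebra with a unit and a nilpotent algebra, either of which may be zero. If the nilpotent summand is nonzero, its last nonzero power annihilates the whole algebra. Hence there is $u\ne0$ with $L_u=0$ or $L_u=I$.

*Step 2: the case $L_u=0$.* Take $|u|=1$. By (9), $E_0(su)=1$ and $q_0(su)=s^2$. So $\Sigma$ is constant along every line $x+su$, and $\varphi$ maps that line isometrically into a Euclidean space. Hence

$$
\varphi(x+su)=\varphi(x)+sJ(x)u.
$$

Differentiating in $x$ gives $T_x(su)=I+sK_u(x)$. This matrix is orthogonal for every $s$, so $K_u=0$. The solution $\bar\varphi$ of Lemma 5 is definable. The induction hypothesis and Lemma 5 finish this case.

*Step 3: the case $L_u=I$.* By (9),

$$
E_0(su)=\cosh^Qs,\qquad q_0(su)=\frac{2|u|^2(e^s-1)^2}{1+e^{2s}}, \tag{10}
$$

and (7) gives $\operatorname{tr}S_u^2=Q$.

Equip the positive definite matrices with the Riemannian metric $\frac14\operatorname{tr}\{(\Sigma^{-1}d\Sigma)^2\}$. The distance from $\Sigma(x)$ to $\Sigma(x+su)$ is $(\sum_i\ell_i^2)^{1/2}$ (Bhatia, 2007, Chapter 6). The curve $s\mapsto\Sigma(x+su)$ has speed $\sqrt Q$, so $\sum_i\ell_i^2\le Qs^2$.

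The function $y\mapsto\log\cosh\sqrt y$ is strictly increasing and strictly concave. By (6) and (10), $\sum_i\log\cosh\ell_i=Q\log\cosh s$. Jensen's inequality therefore forces $|\ell_i|=|s|$ for every $i$.

Letting $s\to0$, we find that all eigenvalues of $S_u(x)$ are $\pm1$. By continuity, $\operatorname{tr}S_u$ is constant, and it equals its limit $Q$. Thus $S_u=I$ and $\Sigma(x+su)=e^{2s}\Sigma(x)$.

The curve $s\mapsto m_x(su)$ now has speed $e^s|u|$. By (10), its distance from $m_x(0)=0$ is $|e^s-1|\,|u|$, which equals its arc length. So the curve is straight, and

$$
\varphi(x+su)=\varphi(x)+(e^s-1)J(x)u,\qquad T_x(su)=I+(e^s-1)K_u(x).
$$

Since $T_x(su)\to0$ as $s\to-\infty$, we obtain $K_u=I$. Hence $\varphi-Ju$ is constant. After a translation of $t$ it is zero, and $\varphi(x+su)=e^s\varphi(x)$.

Write $(t,\Sigma)=z(x)$, $(t',\Sigma')=z(x+v)$ and $A=\Sigma^{-1}$. As $\lambda\downarrow0$,

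$$
(2\lambda)^QE_0(v+u\log\lambda)\to\omega(x)/\omega(x+v).
$$

This ratio is thus independent of $x$, so $\log\omega$ is affine. Also,

$$
\begin{aligned}
\tfrac12q_0(v+u\log\lambda)&=(t-\lambda t')^\top(\Sigma+\lambda^2\Sigma')^{-1}(t-\lambda t')\\
&=t^\top At-2\lambda\,t^\top At'+\lambda^2\big\{t'^\top At'-|\nabla_v(t^\top At')|^2\big\}+O(\lambda^3).
\end{aligned}
$$

Each coefficient is independent of $x$. It follows that

$$
\varphi(x)^\top A(x)\varphi(x')\qquad\text{and}\qquad\varphi(x')^\top A(x)\varphi(x')
$$

are functions of $x'-x$. Their translates span finite-dimensional spaces, so both are exponential polynomials.

The image of $\varphi$ is open. Hence finitely many fixed values of $x'$ recover the entries of $A(x)\varphi(x)$ and $A(x)$ by linear combination, and these entries are exponential polynomials in $x$. Since $\det A=\omega^{-2}$ is a single exponential, the entries of $\varphi=A^{-1}(A\varphi)$ are exponential polynomials too. Since $\det J=\pm\omega$, so are those of $J^{-1}$ and $K$. ∎

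### S.5 Solutions in the Plane

**Lemma 7.** *For $Q=2$, every solution has constant $K$.*

*Proof.* We begin with an observation. Let $\xi$ be a continuous map from $\mathbb R^2$ to a finite-dimensional space with a symmetric bilinear form, and suppose that $\langle\xi(x),\xi(x')\rangle$ depends only on $x'-x$. If the span of $\xi$ is nondegenerate, then $\xi(x)\mapsto\xi(x+a)$ extends to a continuous representation of $\mathbb R^2$ by isometries of that span.

Suppose, in particular, that the form has signature $(1,2)$ and that $\langle\xi,\xi\rangle>0$. The span contains a positive vector and is therefore nondegenerate. The Lie algebra $\mathfrak{so}(1,2)$ has no two-dimensional commutative subalgebra. Hence $\xi$ is constant along some direction.

*Step 1: a direction in which $\Sigma$ only changes scale.* On symmetric $2\times2$ matrices, the form $\operatorname{tr}(M\operatorname{adj}M')$ has signature $(1,2)$. With $\hat\Sigma=\Sigma/\omega$, and primes denoting values at $x'$,

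$$
4E_0(x'-x)=\omega/\omega'+\omega'/\omega+\operatorname{tr}(\hat\Sigma\operatorname{adj}\hat\Sigma').
$$

This is the pairing of the vectors $\xi=(\omega,1/\omega,\hat\Sigma)$ in a space of signature $(2,3)$.

If the span of $\xi$ is degenerate, then $\xi$ takes values in $n^\perp$ for a null vector $n\ne0$. The space $n^\perp/\mathbb Rn$ has signature $(1,2)$. The observation gives a direction $u$ with $E_0(su)=1$, so $\Sigma$ is constant along $u$.

If the span is nondegenerate, then $\omega$ and $1/\omega$ are exponential polynomials. So $\omega$ extends to an entire function of exponential type without zeros, and $\log\omega$ is affine. The observation now applies to $\hat\Sigma$, which is therefore constant along some direction $u$.

In both cases there are a unit vector $u$ and a constant $c$ with $\Sigma(x+su)=e^{2cs}\Sigma(x)$. Thus $K_u=cI+\alpha(x)R$, where $R$ is the rotation through a right angle.

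*Step 2: $\alpha$ is constant.* The matrix $T_x(su)$ is $e^{cs}$ times the rotation through the angle $\int_0^s\alpha(x+yu)\,dy$. Hence

$$
\tfrac12(1+e^{2cs})\,q_0(su)=|m_x(su)|^2=\Big(\int_0^se^{cy}dy\Big)^2-\frac{\alpha(x)^2s^4}{12}+O(s^5).
$$

So $\alpha^2$ is constant, and by continuity so is $\alpha$.

*Step 3: the remaining entries.* Put $e=Ru$. The vector $K_eu=K_ue$ is constant, so only $K_ee$ remains. By (5), $\partial_uK_e=\alpha(K_eR-RK_e)$. Applying this to $u$ gives

$$
\alpha(K_ee-RK_eu)=0.
$$

If $\alpha\ne0$, then $K_ee$ is constant.

If $\alpha=0$, write $K_ee=a(x)u+b(x)e$. By (7), both $cb$ and $(a+c)^2/2+b^2$ are constant. If $c\ne0$, then $b$ is constant. If $c=0$, then $K_u=0$, and $b$ is the coefficient $\bar K$ of the one-dimensional solution in Lemma 5, so it is again constant. In either case $a$ is then constant by continuity. ∎

### S.6 Proof of Theorem 2

Let $\varphi$ be the solution from Lemma 3. We first show that $K$ is constant. In case (a), this follows from (7) and Lemma 7. In the other cases we may assume $Q\ge2$. By Lemmas 4 and 6, it suffices to show that $q_0(v)>0$ for $v\ne0$.

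In case (b), $F$ is analytic on $\mathbb R^Q$, being the inverse of $\varphi|_U$. The identity $F\circ\varphi=\mathrm{id}$ extends from $U$ to $\mathbb R^Q$. So $\varphi$ is injective, as required.

In case (c), the zero set $\Lambda=\varphi^{-1}(\varphi(0))$ of $q_0$ is closed and discrete, so its complement is connected. The continuous function $C^*=E_0^{-1/2}g(\sqrt{q_0})$ is analytic outside $\Lambda$ and equals $C$ near $0$. Hence $C^*=C$ everywhere. If $v\in\Lambda$, then $\varphi(x+v)=\varphi(x)$ for all $x$. This gives $E_0(v)=1$ and $C(v)=1$, so $v=0$.

Now let $K$ be constant. By (5), $(a,b)\mapsto K_ab$ is an algebra. Take any $t_0=\varphi(x_0)$ with $x_0\in U$, and put $J_0=J(x_0)$. With powers computed in this algebra,

$$
m_{x_0}(v)=\sum_{k\ge1}\frac{v^k}{k!},\qquad T_{x_0}(v)=e^{K_v}=I+K_{m_{x_0}(v)}.
$$

Transport the product by setting $L_a=J_0K_{J_0^{-1}a}J_0^{-1}$. Then $J(x)=(I+L_{\varphi(x)-t_0})J_0$, which is (3) with $\Sigma_0=J_0J_0^\top$.

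Finally, an algebra that is not nilpotent has an idempotent $e\ne0$. Then $I+L_{-e}$ is singular, so $t_0-e\notin\mathcal T$. This is impossible in case (b). ∎

### S.7 Proof of Theorem 3

Rotations about a point of $F(\mathcal T)$ induce local flows that preserve $r$. By Lemmas 2 and 3, the analytic functions $E_0$ and $q_0$ are invariant under these rotations. In particular, so is the quadratic term of $q_0$, and the normalization in Lemma 3 can be taken to be a dilation.

The exponents of $E_0$ and $N_0$ form a finite set invariant under the connected group $SO(Q)$. Each exponent is therefore fixed by $SO(Q)$, and it is zero because $Q\ge2$. So $E_0$ is a polynomial, and $K$ is constant by Lemmas 4 and 6.

The resulting algebra has no unit, since (10) is not polynomial. Hence $K_u=0$ for some $u\ne0$, and $E_0(su)=1$ for all $s$. Rotation invariance gives $E_0\equiv1$. By (6), $\Sigma$ is constant. ∎

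### S.8 Proof of Theorem 4

Sufficiency is immediate from (1). Conversely, separability implies that $\sigma$ factorizes and that $r=\prod_jr_j(t_j,t_j')$. Here $r_j>0$ is the restriction of $r$ to any line in the $j$th coordinate direction.

The function $r$ is smooth off the diagonal. Fixing the other coordinates with $t_2\ne t_2'$ shows that $r_1$ is smooth everywhere. On a line in the first direction, with $t_1$ fixed, we have $r_1=E^{-1/2}g(\delta)$ for a smooth local coordinate $\delta$ vanishing at $t_1'=t_1$. So $g$ is smooth at $0$, and (C2) gives $g(d)=e^{-\theta d^2}$.

Fix $t^0\in\mathcal T$, and let $t^{(j)}$ be $t^0$ with its $j$th coordinate replaced by $t_j$. Let $E_j$ and $q_j$ be the values of $E$ and $q$ at $(t^{(j)},t'^{(j)})$. Separability reads

$$
\log\Big\{\Big(\prod_jE_j\Big/E\Big)^2\Big\}=4\theta\Big(q-\sum_jq_j\Big).
$$

Apply Lemma 1, with $\gamma(t)$ listing the points $t,t^{(1)},\dots,t^{(Q)}$ and the values of $A^{-1}$ at them. It shows that $q-\sum_jq_j$ is flat. The quadratic term gives $A(t)=\operatorname{diag}\{A_{11}(t^{(1)}),\dots,A_{QQ}(t^{(Q)})\}$. ∎
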